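# STRONG LAWS FOR SMOOTHED EMPIRICAL COPULAS AND A WIENER TEST FOR RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong laws for multivariate rank statistics are known for continuous scores of restricted growth (Genest, Ghoudi and Rivest, 1995). Fermanian, Radulović and Wegkamp (2002) state one that requires only integrability. That statement is false, and we ask what should replace it.

For copulas with a bounded density, we prove that the empirical checkerboard copula obeys the strong law for every Borel score $J$ such that $J^2/\log(e+|J|)$ is integrable, in dimension two, or $J^2$ is integrable, in higher dimensions. No weaker moment condition suffices if the density is also bounded away from zero on an open set. Versions are given for kernel smoothing and, with a weight, for some unbounded densities. For densities bounded away from zero and infinity, a Wiener test decides which sets the normalized ranks visit infinitely often. It yields a necessary and sufficient condition for the checkerboard strong law for each nonnegative score in $L^p$, $p>1$.

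## 1. Introduction

A distribution function on $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$ has a unique representation $C(F_1(x_1),\dots,F_d(x_d))$, where the copula $C$ has uniform margins (Sklar (1959)). The ranks of a sample do not depend on the $F_j$. We therefore work with independent observations $U_1,U_2,\dots$ from $C$. Let $R_{i,n}$ be the vector of coordinatewise ranks of $U_i$ among $U_1,\dots,U_n$. The *normalized ranks*

$$Z_{i,n}=R_{i,n}/n\in\Gamma_n=\{1/n,2/n,\dots,1\}^d$$

are the atoms of the empirical copula $\overline C_n$, and the rank statistic with score $J$ is $\int J\,d\overline C_n$.

Asymptotic normality of these statistics has been studied at length; see Ruymgaart *et al.* (1972), Berghaus *et al.* (2017) and Radulović *et al.* (2017). The standard strong law is due to Genest *et al.* (1995). Put $v(x)=\max\{x(1-x),0\}$. For $d=2$, and with ranks divided by $n+1$, their result covers scores that are continuous on $(0,1)^2$ and satisfy

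$$|J(u)|\le K v(u_1)^{-\alpha_1}v(u_2)^{-\alpha_2},\qquad \alpha_1,\alpha_2>0,\quad\alpha_1+\alpha_2<1. \tag{1.1}$$

Under independence the normalized ranks form a Latin hypercube, and sufficient conditions in the strong law for such designs were given by Loh (1996).

Theorem 16 in the working paper of Fermanian, Radulović and Wegkamp (2002) asserts much more: almost sure convergence, uniformly over any class with finite bracketing numbers in $L^1(C)$. For a single score, this would be Kolmogorov's strong law for ranks. The indicator of the points with rational coordinates is a counterexample; the proof replaces brackets by continuous ones, which is not always possible. Any smoothing of $\overline C_n$ removes this example, so a real question remains. *Does Kolmogorov's strong law hold for smoothed ranks, and if not, which scores obey it?*

We smooth as in Section 3 of that paper. Let $k$ be a bounded probability density on $\mathbb R^d$ with compact support, and let

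$$a_n=n^{-\gamma},\qquad 1/2<\gamma\le1.$$

The lower bound on $\gamma$ is the condition $na_n^2\to0$ of their Theorem 11. A *score* is a Lebesgue integrable Borel function on $(0,1)^d$, extended by zero. We study

$$T_n(J)=\frac1n\sum_{i=1}^nJ_n(Z_{i,n}),\qquad J_n(z)=\int J(z+a_ny)k(y)\,dy. \tag{1.2}$$

In the *checkerboard case*, $\gamma=1$ and $k=\mathbb I_{(-1,0]^d}$. Then $J_n(z)$ is the mean of $J$ over the cell $Q_n(z)=\prod_j(z_j-1/n,z_j]$, and $T_n(J)$ is the integral of $J$ against the empirical checkerboard copula (*cf.* Genest *et al.* (2014)).

Most of our results assume that $C$ has a density $c$ satisfying, for some $0\le\beta<1$,

$$c(u)\le Kw(u),\qquad w(u)=\prod_{j=1}^dv(u_j)^{-\beta}. \tag{B}$$

We write $W$ for the finite measure with density $w$ on $(0,1)^d$. Bounded densities correspond to $\beta=0$. Clayton copulas with positive parameter satisfy (B) with $\beta=1-1/d$. Nonsingular Gaussian copulas satisfy it with $\beta=1-1/\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of the correlation matrix.

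Section 2 shows that, under (B), the strong law holds whenever $\int\phi(|J|)\,dW<\infty$, where

$$\phi(t)=\frac{t^{2\gamma}}{\log(e+t)}\quad\text{if }d=2,\qquad\qquad\phi(t)=t^{2\gamma}\quad\text{if }d\ge3. \tag{1.3}$$

No continuity is needed. More than a first moment is required because the rank of an observation keeps moving as the sample grows. It performs a random walk, which may find peaks of $J$ that the observation itself misses. The logarithm in (1.3) is the one in the range of a planar random walk (Dvoretzky and Erdős (1951)).

Section 3 gives a Wiener test for the normalized ranks, in regions where $c$ is bounded away from zero and infinity. The test includes the boundary of the cube when these bounds hold everywhere. Its model is the test of Itô and McKean (1960) for a single random walk, and we use the classical first entrance and second moment arguments, as in Benjamini *et al.* (1995). Here there are $n$ dependent walks, whose drifts are random and whose variances degenerate at the boundary.

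Section 4 contains the converse results. In the checkerboard case we characterize the strong law for nonnegative $L^p$ scores, $p>1$, supported in such a region. We also show that (1.3) is the optimal moment condition for every copula that satisfies (B) and has a density bounded away from zero on an open set. We have found neither the test nor this threshold in the literature.

Two estimates for sums of Bernoulli vectors are proved in the Appendix.

## 2. Strong convergence of smoothed rank statistics

Throughout, $|x|$ is the maximum norm. The letter $N$ runs through the powers of two, and estimates involving $N$ are claimed for large $N$. The positive constants $K$ and $\kappa$ may change from line to line. They may depend on the fixed data of a statement, but not on sample sizes or on the points considered. The Glivenko–Cantelli theorem gives

$$\max_{i\le n}|Z_{i,n}-U_i|\to0\quad\text{a.s.} \tag{2.1}$$

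The weight satisfies

$$W\{y:|y-x|\le a\}\le Ka^dw(x),\qquad x\in(0,1)^d,\ a>0. \tag{2.2}$$

It suffices to check this in one dimension. If $a\le v(x)/2$, then $v(y)\ge v(x)/2$ on the interval. Otherwise the integral is at most $Ka^{1-\beta}\le Ka\,v(x)^{-\beta}$. Since $a_n\ge1/n$, (2.2) and Fubini's theorem yield

$$\sum_{z\in\Gamma_n}W(Q_n(z))J_n(z)\le K\int J\,dW\qquad\text{for }J\ge0. \tag{2.3}$$

We start with an exponential inequality.

**Lemma 1.** *Let $C$ have a density $c$. Let $f,\bar c:\Gamma_n\to[0,\infty)$ with $f\le L$, and put $I=\{i\le n:c(U_i)\le\bar c(Z_{i,n})\}$. Then, for $\varepsilon>0$,*

$$\mathbb P\Big\{\frac1n\sum_{i\in I}f(Z_{i,n})\ge2\Big(\frac dn\Big)^d\sum_{z\in\Gamma_n}\bar c(z)f(z)+\varepsilon\Big\}\le e^{-n\varepsilon/L}.$$

*Proof.* Fix $m\le n$ and possible values $z_1,\dots,z_m$ of $Z_{1,n},\dots,Z_{m,n}$. The $j$-th coordinates of $U_{m+1},\dots,U_n$ cut $[0,1]$ into gaps of lengths $\ell_1,\dots,\ell_{n-m+1}$. The prescribed ranks determine the gap containing each of $U_{1j},\dots,U_{mj}$, and their order within each gap. The admissible values of $(U_{1j},\dots,U_{mj})$ thus have volume $p_j=\prod_s\ell_s^{m_s}/m_s!$, where the $m_s$ are nonrandom and sum to $m$. By the moment formula for the Dirichlet distribution,

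$$\mathbb Ep_j^d=\frac{(n-m)!}{(n-m+dm)!}\prod_s\frac{(dm_s)!}{(m_s!)^d}\le\frac{(n-m)!}{n!}\,(d^dn^{1-d})^m.$$

Hölder's inequality now gives

$$\mathbb P\{l\in I,\ Z_{l,n}=z_l\text{ for all }l\le m\}\le\prod_l\bar c(z_l)\ \mathbb E\prod_jp_j\le\frac{(n-m)!}{n!}\prod_l\big(d^dn^{1-d}\bar c(z_l)\big).$$

Expanding the product and using exchangeability, we obtain for $g\ge0$

$$\mathbb E\prod_{i\in I}\big(1+g(Z_{i,n})\big)\le\exp\Big(d^dn^{1-d}\sum_z\bar c(z)g(z)\Big).$$

Take $g=e^{f/L}-1\le2f/L$ and apply Markov's inequality. $\square$

**Theorem 2.** *We have $T_n(J)\to\int J\,dC$ a.s. for every bounded score $J$ if and only if $C$ has a density.*

*Proof.* If $C$ charges a Lebesgue null set, the indicator of that set violates the conclusion.

Suppose that $C$ has a density and $|J|\le1$. Let $J'$ be continuous with compact support in $(0,1)^d$ and $|J'|\le1$. The conclusion holds for $J'$ by (2.1) and the ordinary strong law. Apply Lemma 1 with $f=|J-J'|_n$ and $\bar c$ equal to a constant $L'$. Together with (2.3) for $\beta=0$ and the Borel–Cantelli lemma, this gives

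$$\limsup_nT_n(|J-J'|)\le2C\{c>L'\}+KL'\int|J-J'|\,du\quad\text{a.s.}$$

The same bound holds for $\int|J-J'|\,dC$. Choose first $L'$ and then $J'$ to make it small. $\square$

For unbounded scores we need a weighted estimate. It allows different sample sizes, which will be useful in Section 3.

**Lemma 3.** *Assume (B) and fix $m$. For distinct indices $i_1,\dots,i_m$, sample sizes $n_l\ge\max(i_l,2m)$ and points $z_l\in\Gamma_{n_l}$,*

$$\mathbb P\{Z_{i_l,n_l}=z_l\text{ for all }l\le m\}\le K\prod_{l=1}^mW(Q_{n_l}(z_l)).$$

*Proof.* Fix $l$ and $j$, and write $n=n_l$ and $r=nz_{lj}$. Let $X_1<\dots<X_{n'}$ be the $j$-th coordinates of the observations with index in $\{1,\dots,n\}\setminus\{i_1,\dots,i_m\}$. Put $X_0=0$ and $X_{n'+1}=1$. On the event considered, $U_{i_lj}$ lies in a gap $(X_{s-1},X_s)$ with $r-m<s\le r$ and $1\le s\le n'+1$. In particular $s\ge r/m$. We have

$$\int_{X_{s-1}}^{X_s}x^{-\beta}dx\le\frac{X_s^{1-\beta}}{1-\beta}\Big(1-\frac{X_{s-1}}{X_s}\Big).$$

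The variables $X_s$ and $1-X_{s-1}/X_s$ have beta distributions, possibly degenerate. Their norms of any fixed order are at most $Ks/n$ and $K/s$. Hence the integral has $L^{md}$ norm at most

$$Kn^{-1}(s/n)^{-\beta}\le K\int_{(r-1)/n}^{r/n}x^{-\beta}dx.$$

By symmetry the same holds for $(1-x)^{-\beta}$, and therefore for $v(x)^{-\beta}$.

Now condition on all observations other than $U_{i_1},\dots,U_{i_m}$. By (B), the conditional probability of the event is at most $K$ times a product of $md$ factors. Each factor is the integral of $v^{-\beta}$ over at most $m$ gaps of the above kind. Hölder's inequality completes the proof. $\square$

Lemma 3 and (2.3) give $\mathbb ET_n(|J|)\le K\int|J|\,dW$. With Theorem 2, it follows that $T_n(J)\to\int J\,dC$ in mean for every $J\in L^1(W)$. Almost sure convergence depends on the largest term,

$$M_n=\frac1n\max_{i\le n}J_n(Z_{i,n}).$$

The separation of large and small terms in the next proof goes back to Erdős (1949).

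**Lemma 4.** *Assume (B), and let $0\le J\in L^p(W)$ with $p>1$. There is a constant $m$ such that, almost surely,*

$$M_n-o(1)\le T_n(J)-\int J\,dC\le mM_n+o(1).$$

*Proof.* The lower bound follows from $T_n(J)\ge T_n(J\wedge L)+M_n-L/n$ and Theorem 2, on letting $L\to\infty$.

For the upper bound, choose $\eta>0$ with $p(1-\eta)>1$, and put $H_n=\{z\in\Gamma_n:J_n(z)>n^{1-\eta}\}$. By Jensen's inequality and (2.3),

$$\sum_{z\in H_n}W(Q_n(z))\le Kn^{-p(1-\eta)}.$$

By Lemma 3, the probability that $H_n$ contains at least $m$ of the $Z_{i,n}$ is at most $Kn^{m(1-p(1-\eta))}$. Choose $m$ so that this is summable. Then, eventually, the points in $H_n$ contribute at most $mM_n$ to $T_n(J)$.

Call $i$ *extreme* if one of its ranks $r$ satisfies $\min(r,n+1-r)\le\log^2n$. The extreme indices with $Z_{i,n}\notin H_n$ contribute at most $2dn^{-\eta}\log^2n$.

By Chernoff's bound, the $r$-th smallest of $n$ uniform variables is below $r/(2n)$ with probability at most $e^{-r/6}$. A symmetric bound holds at the upper end. So, almost surely for large $n$, every index $i$ that is not extreme satisfies $v(U_{ij})\ge v(x_j)/4$ for all $j$ and all $x\in Q_n(Z_{i,n})$. For these indices $c(U_i)\le\bar c(Z_{i,n})$, where $\bar c(z)=Kn^dW(Q_n(z))$.

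Apply Lemma 1 with this $\bar c$ and $f=\min\{((J-L)^+)_n,n^{1-\eta}\}$. The exceptional probabilities $\exp(-\varepsilon n^\eta)$ are summable. Using (2.3) and collecting the three contributions, we get

$$T_n(J)\le T_n(J\wedge L)+mM_n+K\int(J-L)^+dW+o(1)\quad\text{a.s.},$$

with $K$ independent of $L$. Apply Theorem 2 and let $L\to\infty$. $\square$

It remains to bound the probability that some normalized rank comes close to a given point while the sample size doubles.

**Lemma 5.** *Assume (B) and fix $b>0$. For $x\in(0,1)^d$,*

$$\mathbb P\{|Z_{i,n}-x|\le ba_N\text{ for some }n\in[N,2N)\text{ and }i\le n\}\le K\phi(N)\,a_N^d\,w(x).$$

*Proof.* Let $\Omega$ be the event in question restricted to $i=1$. On $\Omega$, let $\tau$ be the *last* $n$ that realizes it. By exchangeability, the probability to be bounded is at most $2N\,\mathbb P(\Omega)$. Let $\Theta$ be the number of $n\in[N/2,2N)$ with $|Z_{1,n}-x|\le(b+10)a_N$. By Lemma 3 and (2.2),

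$$\mathbb E\Theta\le KNa_N^dw(x). \tag{2.4}$$

The vectors $\xi_i=(\mathbb I\{U_{ij}<U_{1j}\})_{j\le d}$, $i\ge2$, are exchangeable, and

$$R_{1,n}=(1,\dots,1)+\xi_2+\dots+\xi_n. \tag{2.5}$$

Condition on the unordered list $\xi_2,\dots,\xi_n$ and on $\xi_{n+1},\xi_{n+2},\dots$. This determines whether $\tau=n$. For $0\le t\le N/2$, the vector $Y_t=R_{1,n}-R_{1,n-t}$ is then a sum of $t$ draws without replacement from the list. Its conditional mean $\bar Y_t$ satisfies $|\bar Y_t-tZ_{1,n}|\le1$, and

$$Z_{1,n-t}-Z_{1,n}=(tZ_{1,n}-Y_t)/(n-t).$$

Put $\rho=Na_N\ge1$. On $\{\tau=n\}$, the time $n-t$ is therefore counted in $\Theta$ whenever $|Y_t-\bar Y_t|\le4\rho$.

By Chebyshev's inequality, this has conditional probability at least $1/2$ for $0\le t\le\rho^2/d$. If $d=2$, it has conditional probability at least $\kappa\rho^2/t$ for $\rho^2\le t\le N/2$, by Lemma 13. Since $N/\rho^2=N^{2\gamma-1}$, summing over $t$ gives at least $\kappa\rho^2$ for every $d$, and at least $\kappa\rho^2\log N$ for $d=2$. In both cases

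$$\mathbb E\Theta\ge\kappa\,\mathbb P(\Omega)\,N^2/\phi(N).$$

Comparison with (2.4) proves the lemma. $\square$

We can now prove the main result of this section.

**Theorem 6.** *Assume (B). If $\int\phi(|J|)\,dW<\infty$, then $T_n(J)\to\int J\,dC$ almost surely.*

*Proof.* We may take $J\ge0$. Since $J\in L^p(W)$ for $1<p<2\gamma$, Lemma 4 reduces the claim to $M_n\to0$.

Fix $\varepsilon>0$, put $J^N=J\,\mathbb I\{J>\varepsilon N/2\}$, and tile $\mathbb R^d$ with cubes of side $a_N$. Suppose that $J_n(z)>\varepsilon n$ for some $n\in[N,2N)$. Then $(J^N)_n(z)>\varepsilon N/2$. As $k$ is bounded and compactly supported, there is a tile $B$, all of whose points are within $ba_N$ of $z$, such that

$$\int_BJ^N\,du\ge\kappa Na_N^d. \tag{2.6}$$

Here $b$ and $\kappa$ do not depend on $N$ or $z$.

For a tile satisfying (2.6), apply Lemma 5 at each $x\in B\cap(0,1)^d$. The probability that the tile arises in this way from some $Z_{i,n}$ is at most

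$$K\phi(N)a_N^d\inf_{B\cap(0,1)^d}w\le K\frac{\phi(N)}N\int_BJ^N\,dW.$$

Summing over the tiles and over the powers of two, and using $2\gamma>1$, we find

$$\sum_N\mathbb P\Big\{\max_{N\le n<2N}M_n>\varepsilon\Big\}\le K+K\int J\sum_{N<2J/\varepsilon}\frac{\phi(N)}N\,dW\le K+K\int\phi(J)\,dW.$$

The Borel–Cantelli lemma completes the proof. $\square$

The uniform law stated by Fermanian *et al.* (2002) can be repaired as follows.

**Corollary 7.** *Let $C$ have a density, and let $\mathcal A$ be a class of scores with finite bracketing numbers in $L^1(C)$. Suppose that $\mathcal A$ has an envelope $F$ which is a score and satisfies $T_n(F)\to\int F\,dC<\infty$ a.s. Then*

$$\sup_{J\in\mathcal A}\Big|T_n(J)-\int J\,dC\Big|\to0\quad\text{a.s.}$$

*Proof.* A score with $|J|\le F$ differs from its truncation at $\pm L$ by at most $(F-L)^+$. By the hypothesis and Theorem 2, $T_n((F-L)^+)\to\int(F-L)^+dC$ a.s. Hence every such score obeys the strong law. Truncate the brackets at $\pm F$, apply this to their finitely many endpoints, and use the monotonicity of $T_n$. $\square$

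Under (B), the hypothesis on $F$ holds if $\int\phi(F)\,dW<\infty$. In the checkerboard case it also holds for $F(u)=\sum_jf_j(u_j)$ with integrable $f_j$, because then $T_n(F)=\int F\,dC$ exactly. For absolutely continuous copulas, the checkerboard strong law thus holds under (1.1) without any continuity.

## 3. A Wiener test for the normalized ranks

Assume (B). We call a compact set $D\subset[0,1]^d$ *regular* if one of the following holds:

(a) $c$ is bounded away from zero and infinity on $(0,1)^d$;

(b) $c$ is bounded away from zero and infinity on an open set $O$ with $D\subset O\subset(0,1)^d$.

In case (a) we apply Section 2 with $\beta=0$ and put $D^*=(0,1)^d$. In case (b), $D^*$ is a compact neighborhood of $D$ inside $O$.

When $t$ observations are added to a sample of size about $N$, a normalized rank near $x\in\mathbb R$ moves on the scale

$$h_t(x)=N^{-1}\sqrt{1+tv(x)},\qquad t=0,1,\dots,N.$$

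For $x,y\in\mathbb R^d$ and a finite measure $\mu$, set

$$\delta_t(x,y)=\max_j\frac{|x_j-y_j|}{h_t(x_j)},\qquad V_t(x)=\prod_jh_t(x_j),\qquad e_t(\mu)=\iint\frac{\mathbb I\{\delta_t(x,y)\le1\}}{V_t(x)}\,d\mu(x)\,d\mu(y).$$

We define the energy and the capacity at size $N$ by

$$\mathcal E_N(\mu)=\frac1{N^2}\sum_{t=0}^Ne_t(\mu),\qquad\operatorname{Cap}_N(A)=\sup_\mu\frac1{\mathcal E_N(\mu)}.$$

The supremum is over probability measures carried by the Borel set $A$, and $\operatorname{Cap}_N(\emptyset)=0$. Away from the boundary, the kernel of $\mathcal E_N$ is a logarithmic or Newtonian kernel, cut off at distances of order $1/N$ and $1/\sqrt N$. For a fixed $x\in(0,1)^d$, the definition gives

$$\operatorname{Cap}_N(\{x\})\asymp1/\log N\quad(d=2),\qquad\operatorname{Cap}_N(\{x\})\asymp N^{2-d}\quad(d\ge3). \tag{3.1}$$

We record two geometric facts. For real $x,y$ we have $|h_t(x)^2-h_t(y)^2|\le|x-y|/N$, and $h_t\ge1/N$. Hence $h_t$ is Lipschitz with constant $1/2$. Moreover, $\delta_t(x,y)\le L$ implies $|h_t(x_j)-h_t(y_j)|\le L/N$, and so

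$$(1+L)^{-1}\le h_t(x_j)/h_t(y_j)\le1+L. \tag{3.2}$$

It follows that, for $L\ge1$,

$$\int\frac{\mathbb I\{\delta_t(x,y)\le L\}}{V_t(x)}\,dy=(2L)^d,\qquad\int\frac{\mathbb I\{\delta_t(x,y)\le L\}}{V_t(x)}\,dx\le KL^{3d}. \tag{3.3}$$

**Lemma 8.** *For $0\le s\le t\le N$, $L\ge1$ and every finite measure $\mu$,*

$$\iint\frac{\mathbb I\{\delta_t(x,y)\le L\}}{V_t(x)}\,d\mu(x)\,d\mu(y)\le KL^{2d}e_s(\mu),$$

*where $K$ depends only on $d$.*

*Proof.* The box $B(x)=\{x':\delta_s(x,x')\le1/4\}$ has volume $2^{-d}V_s(x)$. Put

$$f(x')=\int2^dV_s(x)^{-1}\,\mathbb I\{x'\in B(x)\}\,d\mu(x).$$

If $B(x)$ meets $B(y)$, the Lipschitz property gives $\delta_s(x,y)\le1$. Therefore $\int f^2\le2^de_s(\mu)$.

Let $\delta_t(x,y)\le L$, $x'\in B(x)$ and $y'\in B(y)$. Since $h_s\le h_t$, we have $7/8\le h_t(x'_j)/h_t(x_j)\le9/8$ and

$$|x'_j-y'_j|\le\Big(\frac12+\frac{9L}8\Big)h_t(x_j)\le2Lh_t(x'_j).$$

Averaging over $x'$ and $y'$ bounds the left side of the lemma by

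$$(9/8)^d\iint\frac{\mathbb I\{\delta_t(x',y')\le2L\}}{V_t(x')}f(x')f(y')\,dx'\,dy'.$$

By (3.3) and the Cauchy–Schwarz inequality, this is at most $KL^{2d}\int f^2$. $\square$

We next follow one observation forward in time. Let $D$ be regular. Given $U_1=u\in D^*$, the vectors $\xi_i$ in (2.5) are independent with mean $u$. Their law is at least $\theta$ times the product of the Bernoulli$(u_j)$ laws, for some $\theta\in(0,1)$ not depending on $u$. In case (a) this follows from the lower bound on $c$. In case (b), each orthant at $u$ contains a cube of fixed size inside $O$. So Lemma 14 applies to a sum $S_t$ of $t$ such vectors, and for $t\le N$ its scales are $\sigma_j=Nh_t(u_j)$.

Suppose also that $Z_{1,n}=z$, and let $S_t=\xi_{n+1}+\dots+\xi_{n+t}$. For $y\in\mathbb R^d$,

$$Z_{1,n+t}-y=\frac{S_t-y^*}{n+t},\qquad\text{where}\quad y^*-tu=(n+t)(y-z)+t(z-u). \tag{3.4}$$

The last term is a drift, which we control by

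$$\Lambda(u,z)=1+\delta_N(u,z).$$

For $t\le N$ and $\lambda=\Lambda(u,z)\sqrt{t/N}$, we have

$$t|z_j-u_j|\le\lambda Nh_t(u_j),\qquad(1+\lambda)^{-1}\le h_t(z_j)/h_t(u_j)\le1+\lambda. \tag{3.5}$$

The first inequality follows from $th_N\le\sqrt{tN}\,h_t$. Combined with $N^2|h_t(z_j)^2-h_t(u_j)^2|\le t|z_j-u_j|$, it gives $|h_t(z_j)-h_t(u_j)|\le\lambda/N$, and hence the second.

**Lemma 9.** *Let $D$ be regular.*

(i) *For $N\le n\le3N$, $z\in\Gamma_n$ and real $L$,*

$$\mathbb P\{U_1\in D^*,\ Z_{1,n}=z,\ \Lambda(U_1,z)\ge L\}\le KN^{-d}e^{-\kappa L}.$$

(ii) *For $N\le n\le n+t<2N$, $z\in\Gamma_n$ and $y\in\Gamma_{n+t}$,*

$$\mathbb P\{U_1\in D^*,\ Z_{1,n}=z,\ Z_{1,n+t}=y\}\le\frac{KN^{-2d}}{V_t(z)\,(1+\delta_t(z,y))^{2d+1}}.$$

*Proof.* Apply Lemma 14(i) to the $n-1$ steps in (2.5). The scales are comparable to $Nh_N(u_j)$, and $|nz_j-1-(n-1)u_j|\ge N|z_j-u_j|-1$. Thus

$$\mathbb P\{Z_{1,n}=z\mid U_1=u\}\le KN^{-d}V_N(u)^{-1}e^{-\kappa\Lambda(u,z)},\qquad u\in D^*.$$

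The density is bounded on $D^*$. Integrating over the sets $\{u:l\le\Lambda(u,z)<l+1\}$ by means of (3.3) proves (i).

For (ii), condition on $U_1=u$ and $Z_{1,n}=z$. Write $\Lambda=\Lambda(u,z)$ and $\Delta=\max_j|y_j^*-tu_j|/(Nh_t(u_j))$. By (3.4) and (3.5),

$$\delta_t(z,y)\le(\Delta+\Lambda)(1+\Lambda),\qquad V_t(z)\le(1+\Lambda)^dV_t(u).$$

With $q=2d+1$, Lemma 14(i) bounds the conditional probability of $Z_{1,n+t}=y$ by

$$\frac{KN^{-d}}{V_t(u)(1+\Delta)^q}\le\frac{KN^{-d}\Lambda^{d+2q}}{V_t(z)(1+\delta_t(z,y))^q}.$$

By (i), the expectation of $\Lambda^{d+2q}$ over the event $\{U_1\in D^*,Z_{1,n}=z\}$ is at most $KN^{-d}$. $\square$

Given sets $G_n\subset\Gamma_n$, we say that a *visit* occurs at time $n$ if $Z_{i,n}\in G_n$ for some $i\le n$.

**Theorem 10.** *Assume (B). Let $D$ be regular, let $A_N\subset D$ be Borel sets, and fix $b>0$.*

(i) *Suppose that, for $N\le n<2N$, every point of $G_n$ is within $b/N$ of a point of $A_N$. If $\sum_N\operatorname{Cap}_N(A_N)<\infty$, there are almost surely finitely many visits.*

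(ii) *Suppose that, for $N\le n<2N$, every point of $A_N$ is within $b/N$ of a point of $G_n$. If $\sum_N\operatorname{Cap}_N(A_N)=\infty$, there are almost surely infinitely many visits.*

*Proof.* (i) By (2.1), all sufficiently late visits are made by observations in $D^*$. Let $\tau$ be the first $n\in[N,2N)$ with $Z_{1,n}\in G_n$, and $\tau=\infty$ if there is none. By exchangeability and the Borel–Cantelli lemma, it suffices to prove

$$\mathbb P\{U_1\in D^*,\ \tau<\infty\}\le KN^{-1}\operatorname{Cap}_N(A_N). \tag{3.6}$$

On $\{\tau<\infty\}$, write $z=Z_{1,\tau}$ and choose $X\in A_N$, as a function of $(\tau,z)$, with $|X-z|\le b/N$. For integers $l\ge1$ define

$$\Omega_l=\{U_1\in D^*,\ \tau<\infty,\ l\le\Lambda(U_1,z)<l+1\},\qquad\nu_l=\mathbb P(\Omega_l\cap\{X\in\cdot\,\}).$$

The constants below do not depend on $l$.

Fix $y\in\mathbb R^d$ and $0\le t\le N/l^2$. Condition on the observations up to time $\tau$, on the event $\Omega_l\cap\{\delta_t(X,y)\le1\}$. There (3.5) holds with $\lambda\le2$. Together with (3.2), this shows that $h_t(X_j)$, $h_t(z_j)$ and $h_t(U_{1j})$ are comparable, and that $|y_j-z_j|\le Kh_t(U_{1j})$. Hence the point $y^*$ of (3.4) satisfies $|y_j^*-tU_{1j}|\le KNh_t(U_{1j})$. By Lemma 14(ii), with conditional probability at least $\kappa N^{-d}/V_t(X)$,

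$$|Z_{1,\tau+t}-y|\le K/N.$$

When this happens, the $j$-th coordinates of $Z_{1,\tau+t}$ and $z$ differ by at most $Kh_N(U_{1j})$. So $\Lambda(U_1,Z_{1,\tau+t})\ge l-K$.

The times $\tau+t$ are distinct and lie in $[N,3N]$. Summing over $t$ and applying Lemma 9(i), we get

$$\begin{aligned}\kappa N^{-d}\sum_{0\le t\le N/l^2}\int\frac{\mathbb I\{\delta_t(x,y)\le1\}}{V_t(x)}\,d\nu_l(x)&\le\sum_{n=N}^{3N}\mathbb P\Big\{U_1\in D^*,\ |Z_{1,n}-y|\le\frac KN,\ \Lambda(U_1,Z_{1,n})\ge l-K\Big\}\\&\le KN^{1-d}e^{-\kappa l}.\end{aligned}$$

Integration in $y$ against $\nu_l$ gives

$$\sum_{0\le t\le N/l^2}e_t(\nu_l)\le KNe^{-\kappa l}\,\mathbb P(\Omega_l).$$

This sum has at least $N/l^2$ terms, and $e_t\le Ke_s$ for $s\le t$ by Lemma 8. Extending it to all $t\le N$ therefore costs a factor of at most $Kl^2$. If $\mathbb P(\Omega_l)>0$, we conclude that

$$\frac{\mathbb P(\Omega_l)^2}{\operatorname{Cap}_N(A_N)}\le\mathcal E_N(\nu_l)\le KN^{-1}l^2e^{-\kappa l}\,\mathbb P(\Omega_l).$$

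Solving for $\mathbb P(\Omega_l)$ and summing over $l$ proves (3.6).

(ii) We first show that, for $N\le n<2N$ and $z\in\Gamma_n$ within $b/N$ of $D$,

$$\mathbb P\{U_1\in D^*,\ Z_{1,n}=z\}\ge\kappa N^{-d}. \tag{3.7}$$

The event $Z_{1,n}=z$ occurs when $U_1$ falls in an open box whose sides are specified gaps between the other $n-1$ observations. Each side has a Beta$(1,n-1)$ length. So all sides exceed $1/(4dn)$ with probability at least $3/4$. For large $N$, the box also lies in $D^*$ with probability at least $3/4$, uniformly in $z$, by the Glivenko–Cantelli theorem. The lower bound on $c$ gives (3.7). Note also that $W(Q_n(z))\le KN^{-d}$ for these $z$.

Put $q_N=\min\{1,\operatorname{Cap}_N(A_N)\}$, and discard the $N$ with $q_N=0$. Choose a probability measure $\mu_N$ on $A_N$ with $\mathcal E_N(\mu_N)\le2/q_N$. For $N\le n<2N$, choose a measurable map $\pi_n:A_N\to G_n$ with $|\pi_n(x)-x|\le b/N$. Define

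$$\Xi_N=q_NN^{d-2}\sum_{N/2<i\le N}\ \sum_{N\le n<2N}\int\mathbb I\{U_i\in D^*,\ Z_{i,n}=\pi_n(x)\}\,d\mu_N(x).$$

By (3.7), $\mathbb E\Xi_N\ge\kappa q_N$.

By Lemma 3 with $m=2$, the terms of $\mathbb E\Xi_N\Xi_{N'}$ involving two different observations total at most $Kq_Nq_{N'}$. Terms involving the same observation occur only when $N=N'$, and we bound them by Lemma 9(ii). In that bound, replacing $\pi_n(x)$ and $\pi_{n+t}(y)$ by $x$ and $y$ changes $V_t$ and $1+\delta_t$ by bounded factors. These terms therefore total at most

$$Kq_N^2N^{-2}\sum_{t=0}^N\iint\frac{d\mu_N(x)\,d\mu_N(y)}{V_t(x)(1+\delta_t(x,y))^{2d+1}}\le Kq_N^2\,\mathcal E_N(\mu_N)\le Kq_N.$$

Here we used Lemma 8 with $s=t$ and $L=1,2,4,\dots$.

Given a large $N_0$, choose $N_1$ such that $Q=\sum_{N_0\le N\le N_1}q_N\ge1$. The corresponding sum of the $\Xi_N$ has mean at least $\kappa Q$ and second moment at most $KQ^2$. By the Cauchy–Schwarz inequality, the probability of a visit at some time $n\ge N_0$ is bounded below, uniformly in $N_0$. So infinitely many visits occur with positive probability. This event is invariant under finite permutations of the observations, and the Hewitt–Savage law gives it probability one. $\square$

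As an illustration, assume (B) and let $c$ be bounded away from zero near the center of the cube. Define the coordinatewise sample median by the order statistics of rank $\lceil n/2\rceil$. By (3.1) and Theorem 10, this median is almost surely one of the observations for infinitely many $n$ if $d=2$, and for only finitely many $n$ if $d\ge3$.

## 4. Necessary conditions for strong convergence

Lemma 4 and Theorem 10 together decide the strong law for an individual score. When $c$ is bounded away from zero and infinity, we may take $D=[0,1]^d$ in the next result, so that the support is unrestricted.

**Theorem 11.** *Consider the checkerboard case. Assume (B), and let $D$ be regular. Let $J\ge0$ vanish outside $D$, with $\int J^p\,du<\infty$ for some $p>1$. Put*

$$A_N(\varepsilon)=D\cap\bigcup\{Q_N(z):z\in\Gamma_N,\ J_N(z)>\varepsilon N\}.$$

*Then $T_n(J)\to\int J\,dC$ almost surely if and only if*

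$$\sum_N\operatorname{Cap}_N(A_N(\varepsilon))<\infty\quad\text{for every }\varepsilon>0. \tag{4.1}$$

*If (4.1) fails, then $\limsup_nT_n(J)>\int J\,dC$ almost surely.*

*Proof.* Let $G_n(\varepsilon)$ be the set of $z\in\Gamma_n$ with $\int_{Q_n(z)}J\,du>\varepsilon n^{1-d}$. A visit to $G_n(\varepsilon)$ means that $M_n>\varepsilon$.

For $N\le n<2N$, a cell of either grid meets at most $3^d$ cells of the other. Also, a cell on which $J$ has positive integral meets $D$. Hence every point of $G_n(\varepsilon)$ is within $2/N$ of a point of $A_N(6^{-d}\varepsilon)$. Likewise, every point of $A_N(\varepsilon)$ is within $2/N$ of a point of $G_n(3^{-d}\varepsilon)$.

By Theorem 10, $M_n\to0$ a.s. if (4.1) holds, and $\limsup_n M_n>0$ a.s. otherwise. Apply Lemma 4. $\square$

Simple scores can fail. Take the checkerboard case with $d=2$, assume (B), and let $c$ be bounded away from zero near an interior point $x$. The score

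$$J(u)=|u-x|^{-\alpha},\qquad0<\alpha<2,$$

is $C$-integrable, so its average over the $U_i$ converges almost surely. For the ranks, the strong law holds *if and only if $\alpha<1$*. Sufficiency follows from Theorem 6. If $\alpha\ge1$, then $M_n\ge1$ whenever the cell containing $x$ is occupied. This happens infinitely often by (3.1) and Theorem 10, and Lemma 4 applies.

We finally show that the moment condition of Theorem 6 cannot be weakened, for any of the kernels and bandwidths in (1.2).

**Theorem 12.** *Assume (B), and let $c$ be bounded away from zero on a nonempty open set. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with*

$$\liminf_{t\to\infty}\Psi(t)/\phi(t)=0.$$

*Then there is a score $J\ge0$, infinitely differentiable except at one point, such that*

$$\int(J+\Psi(J))\,dW<\infty\qquad\text{and}\qquad\limsup_nT_n(J)=\infty\quad\text{a.s.}$$

*If $c$ is bounded away from zero and infinity on $(0,1)^d$, then $J$ can be taken infinitely differentiable on all of $(0,1)^d$.*

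*Proof.* Let $D$ be a closed cube inside the open set; it is regular by (B). Under the last hypothesis, take $D=[0,1]^d$ instead. Choose disjoint closed cubes $O_1,O_2,\dots$ in the interior of $D$ that shrink to a corner of $D$. Choose $b>1$ such that $k$ vanishes outside $\{|y|\le b-1\}$.

*Step 1.* We claim that, for fixed $l$ and all large $N$, there is a set $A\subset O_l$ with $\operatorname{Cap}_N(A)\ge1$ whose $2ba_N$-neighborhood lies in $O_l$ and has $W$-measure at most $K_l/\phi(N)$.

Put $g(r)=\log(e/r)$ if $d=2$, and $g(r)=r^{2-d}$ if $d\ge3$. For $x\in O_l$ we have $\kappa_l\sqrt{1+t}\le Nh_t(x_j)\le\sqrt{1+t}$ and $h_t(x_j)\le N^{-1/2}$. With $r=|x-y|$, the kernel of $\mathcal E_N$ is therefore at most

$$K_lN^{d-2}\,\mathbb I\{r\le N^{-1/2}\}\sum_{\substack{0\le t\le N\\1+t\ge N^2r^2}}(1+t)^{-d/2}\le K_l\,g(r)\,\mathbb I\{r\le N^{-1/2}\}.$$

Divide $O_l$ into $m$ congruent subcubes, where $m$ is of order $g(a_N)$ and will be chosen below. Since $ma_N^d\to0$, their side is much larger than $a_N$. Let $A$ be the union of the $m$ concentric cubes of side $a_N$, and let $\mu$ be uniform on $A$.

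Pairs $x,y$ in the same small cube contribute at most $K'_l\,g(a_N)/m$ to $\mathcal E_N(\mu)$. If $x,y$ lie in different small cubes, then $|x'-y'|\le5|x-y|$ for all $x',y'$ in the corresponding subcubes. Averaging over $x',y'$, these pairs contribute at most

$$K_l\int_{|y|\le5N^{-1/2}}g(|y|/5)\,dy=o(1).$$

Take for $m$ the least $d$-th power exceeding $2K'_l\,g(a_N)$. Then $\mathcal E_N(\mu)\le1$ for large $N$. The $2ba_N$-neighborhood of $A$ has $W$-measure at most $K_l\,g(a_N)a_N^d\le K_l/\phi(N)$. This proves the claim, and we now fix $K_l$ to be its constant.

*Step 2.* Choose $t_l$ such that

$$K_l\,\frac{t_l+\Psi(t_l)}{\phi(t_l)}\le\frac{2^{-l}}{l^2},$$

and let $N_l$ be the power of two in $(t_l/(2l),t_l/l]$. We take $t_l$ so large that the $N_l$ increase strictly and Step 1 provides a set $A_{N_l}\subset O_l$. Put $A_N=\emptyset$ for all other $N$.

Let $\chi_l$ be a smooth function with values in $[0,1]$, equal to one within distance $ba_{N_l}$ of $A_{N_l}$ and to zero beyond distance $2ba_{N_l}$. Set $J=\sum_lt_l\chi_l$. This function is smooth except at the chosen corner. Since $\phi(t_l)\le4l^2\phi(N_l)$,

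$$\int(J+\Psi(J))\,dW\le\Psi(0)\,W((0,1)^d)+4\sum_l2^{-l}<\infty.$$

For $N\le n<2N$, let $G_n$ consist of the points of $\Gamma_n$ within $1/N$ of $A_N$. By Theorem 10(ii), there are almost surely infinitely many visits. If $N_l\le n<2N_l$, then $J_n=t_l$ on $G_n$. A visit at such a time gives $T_n(J)\ge t_l/n\ge l/2$. $\square$

Under the hypotheses of Theorem 12 on $C$, the condition $\int\Psi(|J|)\,dW<\infty$, with $\Psi$ nondecreasing, therefore implies the strong law for all scores if and only if $\liminf_{t\to\infty}\Psi(t)/\phi(t)>0$. In particular, Kolmogorov's strong law fails for (1.2) even for the independence copula and scores that are smooth on the open cube.

## Appendix

We use the following classical facts, collected in Pitman (1997). Let $B$ be a sum of independent Bernoulli variables, with variance $s^2>0$. Its law is unimodal, and every mode is within $1$ of $\mathbb EB$ (Darroch (1964)). Moreover, with an absolute constant $K$,

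$$\sup_{m\in\mathbb Z}\Big|s\,\mathbb P\{B=m\}-(2\pi)^{-1/2}e^{-(m-\mathbb EB)^2/(2s^2)}\Big|\le K/s. \tag{A.1}$$

Every hypergeometric law is the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov (1982)).

**Lemma 13.** *Let $Y$ be the sum of $t$ draws without replacement from a finite list of vectors in $\{0,1\}^2$. For $1\le\rho\le\sqrt t$, we have $\mathbb P\{|Y-\mathbb EY|\le4\rho\}\ge\kappa\rho^2/t$, where $\kappa$ is absolute.*

*Proof.* Let $B$ be a sum of independent Bernoulli variables with variance at most $t$. By Chebyshev's inequality, a set of at most $5\sqrt t$ integers has probability at least $3/4$. So the $\lceil\rho\rceil$ most likely values have total probability at least $\kappa\rho/\sqrt t$. They can be chosen to form an interval containing a mode. Hence

$$\mathbb P\{|B-\mathbb EB|\le2\rho\}\ge\kappa\rho/\sqrt t.$$

This applies to the first coordinate $Y_1$, which is hypergeometric. It also applies to $Y_2$ given $Y_1$, which is a sum of two independent hypergeometric variables. Finally, $\mathbb E(Y_2\mid Y_1)$ is affine in $Y_1$ with slope in $[-1,1]$, so that $|\mathbb E(Y_2\mid Y_1)-\mathbb EY_2|\le|Y_1-\mathbb EY_1|$. Multiplying the two bounds proves the lemma. $\square$

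**Lemma 14.** *Let $S_t$ be a sum of $t\ge0$ independent copies of a vector in $\{0,1\}^d$ with mean $u\in(0,1)^d$. Suppose that the law of this vector is at least $\theta$ times the product of its margins, where $0<\theta<1$. Put*

$$\sigma_j=\sqrt{1+tv(u_j)},\qquad\Delta(y)=\max_j|y_j-tu_j|/\sigma_j,\quad y\in\mathbb R^d.$$

(i) *We have $\mathbb P\{S_t=y\}\le Ke^{-\kappa\Delta(y)}/\prod_j\sigma_j$, with constants depending only on $d$ and $\theta$.*

(ii) *If $\Delta(y)\le L$, then $\mathbb P\{|S_t-y|\le K\}\ge\kappa/\prod_j\sigma_j$, with constants depending only on $d$, $\theta$ and $L$.*

*Proof.* Each step is drawn from the product law with probability $\theta$, and otherwise from another law with mean $u$. The number $t'$ of steps of the first kind is binomial$(t,\theta)$. Given $t'$, we have $S_t=B+S'$, where the $B_j$ are binomial$(t',u_j)$ and $B_1,\dots,B_d,S'$ are independent.

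By (A.1), the point probabilities of $B_j$ are at most

$$K(1+t'v(u_j))^{-1/2}\le K\sigma_j^{-1}\Big(\frac{1+t}{1+t'}\Big)^{1/2}.$$

Chernoff's bound shows that $\mathbb E\{(1+t)/(1+t')\}^{d/2}\le K$. Hence

$$\sup_y\mathbb P\{S_t=y\}\le K\Big/\prod_j\sigma_j. \tag{A.2}$$

Split $S_t$ into two independent sums, of $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ steps. Their scales are comparable to the $\sigma_j$. If $S_t=y$, then in a coordinate $j$ attaining $\Delta(y)$, one of the two sums deviates from its mean by at least $\Delta(y)\sigma_j/2$. By Bernstein's inequality, this has probability at most $Ke^{-\kappa\Delta(y)}$. Applying (A.2) to the other sum proves (i).

For (ii), the event $t'\ge\lfloor\theta t\rfloor$ has probability at least $1/2$. Given $t'$, Chebyshev's inequality shows that, with probability at least $1/2$,

$$|S'_j-(t-t')u_j|\le\sqrt{2d}\,\sigma_j\quad\text{for all }j.$$

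Condition on such values of $t'$ and $S'$. Put $s_j^2=t'v(u_j)$ and $y'_j=y_j-S'_j$. Then $1+s_j^2$ is comparable to $\sigma_j^2$, and $|y'_j-t'u_j|\le K\sigma_j$.

If $s_j$ exceeds a sufficiently large constant, (A.1) gives $\mathbb P\{B_j=\lfloor y'_j\rfloor\}\ge\kappa/\sigma_j$. Otherwise $\sigma_j$ is bounded, and Chebyshev's inequality gives $\mathbb P\{|B_j-y'_j|\le K\}\ge1/2$. Multiplying over $j$ proves (ii). $\square$

## References

[1] Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. *Annals of Probability*, **23**, 1332–1346.

[2] Berghaus, B., Bücher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli*, **23**, 743–772.

[3] Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, **35**, 1317–1321.

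[4] Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 353–367.

[5] Erdős, P. (1949). On a theorem of Hsu and Robbins. *Annals of Mathematical Statistics*, **20**, 286–291.

[6] Fermanian, J.-D., Radulović, D. and Wegkamp, M. (2002). *Weak convergence of empirical copula processes.* Document de travail du CREST 2002-06.

[7] Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika*, **82**, 543–552.

[8] Genest, C., Nešlehová, J. G. and Rémillard, B. (2014). On the empirical multilinear copula process for count data. *Bernoulli*, **20**, 1344–1371.

[9] Itô, K. and McKean, H. P. (1960). Potentials and the random walk. *Illinois Journal of Mathematics*, **4**, 119–132.

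[10] Loh, W.-L. (1996). On Latin hypercube sampling. *Annals of Statistics*, **24**, 2058–2080.

[11] Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, **77**, 279–303.

[12] Radulović, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, **23**, 3346–3384.

[13] Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. *Annals of Mathematical Statistics*, **43**, 1122–1135.

[14] Sklar, A. (1959). Fonctions de répartition à n dimensions et leurs marges. *Publications de l'Institut de Statistique de l'Université de Paris*, **8**, 229–231.

[15] Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and its Applications*, **27**, 734–743.
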